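# Robust time-varying formation design with independently tuned extended state observers: A reciprocity criterion for constant input couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when second-order agents in a formation may tune their extended state observers independently, given that the disturbances contain a constant linear function $\Gamma u$ of the control inputs. The formation is assumed feasible, the topology has a spanning tree, and $\Gamma$ acts equally on all spatial axes. Firstly, all real matrices $B$ are determined for which $M\ddot z+C\dot z+Bz=0$ has no exponentially growing solution for any positive diagonal $M$ and $C$. Then, it is proved that all sufficiently fast observers make the formation error arbitrarily small if and only if a positive row scaling makes $I+\Gamma$ symmetric and positive definite. This condition remains necessary when all but at most two observers are critically damped. Furthermore, when $I+\Gamma$ has a positive definite symmetric part, a lower bound on the damping ratios is derived that restores the guarantee. Finally, an exactly computed example is given.

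## 1. Introduction

An extended state observer (ESO) allows an agent to estimate and cancel its own disturbance. Wang *et al.* [1] combined such observers with a consensus protocol to reach time-varying formations. Each agent has two bandwidth constants of its own, and the last step of their algorithm asks only that these constants be large enough.

In a tight formation, part of the disturbance is caused by the other agents, as with the downwash of rotorcraft. The disturbances in [1] are assumed bounded in advance, but the proof passes through an estimate of the form $\|\omega\|_\infty\le\gamma\|u\|_\infty+\delta$, which suggests input-dependent disturbances. With such disturbances, each observer reacts to the compensation produced by the others. This raises a question: *for which couplings may each agent still choose any sufficiently fast observer?*

Uncertain input gains were treated in [2, 3] for one input and in [4, 5] for several. These results speed up a fixed observer through one common parameter. Independently tuned integral controllers lead to D-stability; Casasanta and Simpson-Porco [6] gave a recent sufficient condition of this kind. For second-order systems, D-stability notions and sufficient conditions such as diagonal dominance were studied in [7, 8]. It is classical that a symmetric positive definite stiffness matrix gives stability for all positive definite masses and dampings (see [9]), and that damping can destabilize a nonsymmetric system [10]. To the best of our knowledge, the matrices that tolerate all positive diagonal masses and dampings have not been determined.

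The closest algebraic result is due to Al Ahmadieh [12], building on work with Vinzant [11]. If the real polynomial $\det(\operatorname{diag}(\eta)+B)$ has no zero with all $\eta_k$ in the upper half-plane, then the irreducible blocks of $B$ are diagonally similar to Hermitian matrices. Stability of the observers tests only part of that region, so this theorem does not answer the question.

Relative to these works, the present paper has three new features. Firstly, stability for all diagonal masses and dampings is characterized in every dimension. The necessity proof needs only two observers that are not critically damped, and this number is optimal. Secondly, a necessary and sufficient condition for independent tuning of the whole formation loop is obtained. It can be checked in $O(N^3)$ operations, and the error bound is uniform over all bandwidth ratios and damping ratios. Thirdly, for nonsymmetric matrices with a positive definite symmetric part, an explicit sufficient damping ratio is given.

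Section 2 states the problem. Section 3 analyzes the coupled observers, and Section 4 treats the formation design. Section 5 gives an example, and Section 6 concludes.

*Notations:* $\iota$ is the imaginary unit, and $\|\cdot\|$ is the Euclidean or spectral norm. For a signal, $\|\psi\|_\infty=\sup_t\|\psi(t)\|$. For a stable strictly proper transfer matrix $H$ with impulse response $h$, $\|H\|_1=\int_0^\infty\|h(t)\|dt$. The *irreducible blocks* of a matrix are its principal submatrices on the strongly connected components of the digraph of its nonzero entries.

## 2. Problem description

As in [1], consider $N\ge2$ agents
$$
\dot p_i=v_i,\qquad \dot v_i=\alpha x_i+u_i+\omega_i,\tag{1}
$$
where $x_i=[p_i,v_i]^T$ and $\alpha=[\alpha_p,\alpha_v]$. The spatial axes decouple in what follows, so only one axis is written. The topology has weights $w_{ij}\ge0$ and a spanning tree. The nonzero eigenvalues $\lambda_2,\dots,\lambda_N$ of its Laplacian are ordered by real part.

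The formation $f_i=[f_{ip},f_{iv}]^T$ is continuously differentiable and *feasible*: $\dot f_{ip}=f_{iv}$, and $r_i=\dot f_{iv}-\alpha f_i$ is bounded. With $\xi_i=x_i-f_i$, the protocol and the ESO of [1] are
$$
u_i=K_u\sum_jw_{ij}(\xi_j-\xi_i)+r_i-z_i,\tag{2}
$$
$$
\dot g_i=z_i+u_i+\alpha x_i-\beta_{ig}(g_i-v_i),\qquad \dot z_i=-\beta_{iz}(g_i-v_i),\tag{3}
$$
where $\beta_{ig},\beta_{iz}>0$. Let $A_0=\begin{bmatrix}0&1\\ \alpha_p&\alpha_v\end{bmatrix}$ and $\theta_2=[0,1]^T$. The gain is $K_u=\theta_2^TP/\operatorname{Re}\lambda_2$, where $P\succ0$ solves
$$
PA_0+A_0^TP-P\theta_2\theta_2^TP+I=0.
$$
Then $A_0-\lambda_k\theta_2K_u$ is Hurwitz for $k\ge2$ [1, proof of Theorem 2].

The disturbance is
$$
\omega=\Gamma u+d,\qquad B=[b_{ij}]=I+\Gamma,\tag{4}
$$
where $\Gamma\in\mathbb R^{N\times N}$ is constant and $d$ is bounded and measurable. No relation between $\Gamma$ and the topology is assumed.

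Put $m_i=1/\beta_{iz}$, $c_i=\beta_{ig}/\beta_{iz}$, $M=\operatorname{diag}(m_i)$ and $C=\operatorname{diag}(c_i)$. Equations (1) and (3) give $M\ddot z+C\dot z=\omega-z$.

Let the formation error $\varphi$ stack $\xi_2-\xi_1,\dots,\xi_N-\xi_1$. Then $u=F\varphi+r-z$ for a constant matrix $F$. With $\psi=d+\Gamma r$, the closed loop is
$$
\dot\varphi=A\varphi+E(M\ddot z+C\dot z),\qquad M\ddot z+C\dot z+Bz=\Gamma F\varphi+\psi.\tag{5}
$$
Here $E=[-\mathbf 1_{N-1},I_{N-1}]\otimes\theta_2$. The matrix $A$ is Hurwitz, since it is similar to a block triangular matrix with diagonal blocks $A_0-\lambda_k\theta_2K_u$. The formation center does not enter (5), and its boundedness is not considered here.

If (5) is exponentially stable, let $\rho$ be the norm $\|\cdot\|_1$ of its transfer matrix from $\psi$ to $\varphi$. Otherwise, let $\rho=\infty$. When $\rho$ is finite, all initial states give
$$
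\limsup_{t\to\infty}\|\varphi(t)\|\le\rho\|\psi\|_\infty ,
$$
and $\rho$ equals the worst-case peak gain up to a factor depending only on $N$.

**Definition 1.** A *tuning* is a choice of all the constants $\beta_{ig},\beta_{iz}$. Its *level* and *damping ratios* are
$$
R=\min_i\min\Big\{\beta_{ig},\frac{\beta_{iz}}{\beta_{ig}}\Big\},\qquad \zeta_i=\frac{\beta_{ig}}{2\sqrt{\beta_{iz}}}.
$$
A tuning is *almost critical* if $\zeta_i\ne1$ for at most two agents. A class of tunings is *admissible* if, for every $\varepsilon>0$, all its members of sufficiently high level satisfy $\rho\le\varepsilon$.

The level is within a factor of two of the slowest decay rate among the polynomials $s^2+\beta_{ig}s+\beta_{iz}$. Thus a high level means that every observer is fast on its own. The proof and the simulation in [1] use critical damping, $\zeta_i=1$.

## 3. Stability of the coupled observers

Write $Z(s)=Ms^2+Cs=\operatorname{diag}(Z_k(s))$. Agent $k$ is critically damped exactly when $Z_k(s)=\tau^2s^2+2\tau s$ for some $\tau>0$.

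**Theorem 1.** *For a real square matrix $B$, the following statements are equivalent.*

*(i) For every tuning, $\det(Z(s)+B)$ has no zero with $\operatorname{Re}s>0$.*

*(ii) The same holds for every almost critical tuning.*

*(iii) Each irreducible block of $B$ has the form $D^{-1}S$, where $D$ is positive diagonal and $S$ is symmetric positive semidefinite.*

*If these statements hold and $\det B\ne0$, then $\det(Z(s)+B)$ is Hurwitz for every tuning.*

Call $B$ *safe* if it satisfies (ii). The first lemma removes agents by separating time scales, a device that goes back to Fisher and Fuller [13].

**Lemma 1.** *Let $B\in\mathbb R^{N\times N}$ be safe.*

*(a) Its principal submatrices are safe, and so is its Schur complement with respect to any nonzero diagonal entry. Its principal minors are nonnegative.*

*(b) If $N\ge2$ and $\det(\operatorname{diag}(\eta)+B)\equiv\eta_1\cdots\eta_N+\det B$, then $\det B=0$.*

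*(c) Write $B=\begin{bmatrix}b_{11}&b^T\\ b'&B'\end{bmatrix}$. Tune agents $2,\dots,N$ so that at most one is not critically damped, and let $Z'$ be their part of $Z$. Suppose that $Z'(\iota)+B'$ is invertible, and put*
$$
Y(s)=b_{11}-b^T(Z'(s)+B')^{-1}b'.
$$
*Then $\operatorname{Re}Y(\iota)>0$ and $\operatorname{Im}Y(\iota)<0$ cannot both hold.*

*Proof.* (a) Fix an almost critical tuning of agents $2,\dots,N$, and take $Z_1=\tau^2s^2+2\tau s$. As $\tau\to\infty$,
$$
\tau^{-2}\det(Z+B)\to s^2\det(Z'+B').
$$
If $b_{11}\ne0$, then as $\tau\to0$,
$$
\det(Z+B)\to b_{11}\det(Z'+B'-b'b^T/b_{11}).
$$
Both limits are nonzero polynomials. By Hurwitz's theorem on limits of analytic functions, they have no zero with $\operatorname{Re}s>0$. Renumbering and repeating proves the first assertion.

For a safe matrix, $\det(Z(s)+B)$ has a positive leading coefficient and no positive zero. Hence its value at $s=0$ is nonnegative, which proves the second assertion.

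(b) Otherwise, $-\det B$ has an $N$th root $\eta\ne0$ with $\operatorname{Re}\eta\ge0$. Take $Z_k=s^2+2s$ for all $k$. Then $s=\sqrt{1+\eta}-1$ is a zero with positive real part, a contradiction.

(c) For $s$ near $\iota$, the equation $m_1s^2+c_1s=-Y(s)$ has a unique real solution $(m_1,c_1)$, which is continuous in $s$. At $s=\iota$ it equals $(\operatorname{Re}Y(\iota),-\operatorname{Im}Y(\iota))$. If both numbers are positive, they remain positive at $s=\iota+\epsilon$ for small $\epsilon>0$. This gives an almost critical tuning with a zero at $\iota+\epsilon$, a contradiction. ∎

**Lemma 2.** *Let $B$ be safe, and put $a_{ij}=b_{ij}b_{ji}$. For distinct $i,j,k$,*
$$
0\le a_{ij}\le b_{ii}b_{jj},\tag{6}
$$
$$
b_{ij}b_{jk}b_{ki}=b_{ji}b_{kj}b_{ik}.\tag{7}
$$

*Proof.* By Lemma 1(a), it suffices to treat matrices of orders two and three. The upper bound in (6) is the nonnegativity of a principal minor.

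Suppose that $N=2$ and $a_{12}<0$. By Lemma 1(b), some diagonal entry is positive, say $b_{11}$. With agent 2 critically damped,
$$
Y(\iota)=b_{11}-\frac{a_{12}}{b_{22}-\tau^2+2\iota\tau}.
$$
For large $\tau$ this contradicts Lemma 1(c). Hence (6) holds.

Now let $N=3$, and suppose that the two products in (7) differ. Their product is $a_{12}a_{13}a_{23}\ge0$, so they can be named $\pi,\pi'$ with $\pi\ne0$ and $0\le\pi'/\pi<1$.

Let $\{i,j,k\}=\{1,2,3\}$. Replace $b_{kk}$ by a real number $y\ne0$ and eliminate index $k$. The Schur complement has diagonal entries $b_{ii}-a_{ik}/y$ and $b_{jj}-a_{jk}/y$. Its off-diagonal entries have product $\Delta_k(y)/y^2$, where
$$
\Delta_k(y)=a_{ij}y^2-(\pi+\pi')y+a_{ik}a_{jk}=(y-y_k)(a_{ij}y-\pi),\qquad y_k=\frac{a_{ik}a_{jk}}{\pi}.\tag{8}
$$
This is a Rayleigh difference in the terminology of [11]. Note that $a_{ij}y_k=\pi'$. Lemma 1(a) and (6) give
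$$
\Delta_k(b_{kk})\ge0\quad\text{whenever }b_{kk}>0.\tag{9}
$$

Firstly, all diagonal entries are positive. Indeed, suppose that $b_{33}=0$. Then $a_{13}=a_{23}=\pi'=0$ and $\det B=\pi$, so $\pi>0$. Since $\Delta_1(y)=\Delta_2(y)=-\pi y$, (9) forces $b_{11}=b_{22}=0$. Hence $a_{12}=0$ as well, which contradicts Lemma 1(b).

Secondly, after renumbering there is a real $y\neq0$ with
$$
y<b_{33},\qquad \Delta_3(y)<0,\qquad b_{11}-a_{13}/y>0.\tag{10}
$$
If $\pi<0$, then $y_3\le0$ and $\Delta_3'(y_3)=\pi'-\pi>0$. Any $y$ slightly below $y_3$ satisfies (10).

If $\pi>0$, then $y_iy_j=a_{ij}\pi'/\pi<b_{ii}b_{jj}$ for each pair. Thus $y_k<b_{kk}$ for at least two indices, which we number 1 and 3. By (8) and (9), $a_{12}b_{33}\ge\pi$. Therefore $a_{12}>0$ and
$$
y_3=\pi'/a_{12}<\pi/a_{12}\le b_{33}.
$$
As $y$ increases to $\pi/a_{12}$, the quotient $a_{13}/y$ tends to $y_1<b_{11}$. Any $y$ slightly below $\pi/a_{12}$ therefore satisfies (10).

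Finally, let agent 2 be critically damped, and take $m_3=b_{33}-y>0$. At $c_3=0$,
$$
Y(\iota)=b_{11}-\frac{a_{13}}y-\frac{\Delta_3(y)}{y^2\,(b_{22}-a_{23}/y-\tau^2+2\iota\tau)}.
$$
By (10), its imaginary part is negative, and its real part is positive for large $\tau$. Both signs persist for small $c_3>0$. This contradicts Lemma 1(c) and proves (7). ∎

*Proof of Theorem 1.* Assume (iii). The determinant factors over the irreducible blocks. If $s$ is a zero of one factor and $x$ is a corresponding null vector, then, on that block,
$$
(x^HDMx)s^2+(x^HDCx)s+x^HSx=0.
$$
The first two coefficients are positive and the third is nonnegative. Hence $\operatorname{Re}s<0$ or $s=0$. This proves (i) and the last assertion. Clearly (i) implies (ii).

For the remaining implication, we show by induction on $\ell$ that every safe matrix satisfies
$$
b_{i_1i_2}b_{i_2i_3}\cdots b_{i_\ell i_1}=b_{i_2i_1}b_{i_3i_2}\cdots b_{i_1i_\ell}\tag{11}
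$$
for distinct $i_1,\dots,i_\ell$. The cases $\ell\le2$ are trivial, and the case $\ell=3$ is (7).

Let $\ell\ge4$. Passing to a principal submatrix, assume that $B$ has order $\ell$ and the cycle is $1,\dots,\ell$. Call the two sides of (11) $\pi$ and $\pi'$. If both vanish there is nothing to prove, so orient the cycle with $\pi\ne0$. There are three cases.

*Case 1: $b_{ij}\ne0$ for two distinct indices that are not adjacent on the cycle.* The step $i\to j$, followed by the forward arc from $j$ to $i$, is a shorter cycle with nonzero product. By induction it satisfies (11), so $b_{ji}\ne0$. The step $j\to i$, followed by the other forward arc, also satisfies (11). Multiplying the two identities gives $a_{ij}\pi=a_{ij}\pi'$, and hence $\pi=\pi'$.

*Case 2: there is no such entry, and some diagonal entry is nonzero.* Say $b_{\ell\ell}\neq0$. The Schur complement with respect to it is safe. Its two products around $1,\dots,\ell-1$ are $-\pi/b_{\ell\ell}$ and $-\pi'/b_{\ell\ell}$, and they agree by induction.

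*Case 3: there is no such entry, and the diagonal vanishes.* By (6), all backward entries vanish. Then $B$ is a nonsingular weighted cyclic permutation matrix, which Lemma 1(b) excludes.

This proves (11). In an irreducible block, every nonzero off-diagonal entry $b_{ij}$ lies on a cycle with nonzero product. Thus $b_{ji}\ne0$ by (11), and $b_{ij}/b_{ji}>0$ by (6). These ratios multiply to one around every closed walk. As in the classical cycle criterion [14], the relations
$$
D_{jj}/D_{ii}=b_{ij}/b_{ji}\tag{12}
$$
therefore define a positive diagonal $D$ that symmetrizes the block. The symmetrized block has nonnegative principal minors, so it is positive semidefinite. ∎

**Remark 1.** In (ii), two exceptional agents cannot be reduced to one. Take $N=3$, a unit diagonal, $b_{12}=b_{23}=b_{31}=2\epsilon$ and $b_{21}=b_{32}=b_{13}=\epsilon$, with $\epsilon>0$ small. Then (7) fails. By cyclic symmetry, suppose that agents 2 and 3 are critically damped. With $G_k=1/(1+Z_k)$,
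$$
Y=1-\frac{2\epsilon^2(G_2+G_3)-9\epsilon^3G_2G_3}{1-2\epsilon^2G_2G_3}.
$$
At $s=\iota\nu$ with $\nu>0$, one has $|G_k|\le1$ and $\operatorname{Im}G_k<0$ for $k=2,3$. Expand the quotient in a geometric series, and use $|\operatorname{Im}(xy)|\le|\operatorname{Im}x|+|\operatorname{Im}y|$ on the unit disk. This gives, uniformly in the tuning and in $\nu$,
$$
\operatorname{Im}Y=2\epsilon^2(1+O(\epsilon))\,|\operatorname{Im}(G_2+G_3)|>0.
$$
Hence $Z_1+Y\ne0$. Also $\det B\ne0$, so there is no zero on the imaginary axis. These tunings form a connected set, and the identical critically damped tuning gives a Hurwitz polynomial. Therefore all of them do.

**Remark 2.** Critical damping does not avoid condition (iii) if arbitrary positive actuator gains must be tolerated. Such gains replace $B$ by $B\Lambda$, with $\Lambda$ positive diagonal. Equivalently, they replace $(m_k,c_k)$ by $(\tau_k^2,2\tau_k)/\Lambda_{kk}$, which ranges over all positive pairs.

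**Remark 3.** For real matrices, the half-plane theorem of [12] quoted in the introduction follows from Theorem 1. Under its hypothesis, $B+tI$ satisfies (i) for large $t$. For nonreal $s$ with $\operatorname{Re}s>0$, all $\operatorname{Im}Z_k(s)$ have the same sign, and for $s>0$ diagonal dominance applies.

## 4. Robust time-varying formation design

The following procedure decides whether the observers may be tuned independently.

*Independent Tuning Algorithm*

Step 1: Check the feasibility of the formation and compute $K_u$ as in Section 2.

Step 2: Check that each off-diagonal pair satisfies $b_{ij}b_{ji}>0$ or $b_{ij}=b_{ji}=0$. Define a positive diagonal $D$ by (12) along a spanning forest of the nonzero pairs. Check that $DB$ is symmetric and positive definite.

Step 3: If Step 2 succeeds, let each agent choose any constants of sufficiently high level. Otherwise, restrict the tunings, for example by Theorem 3 when its hypothesis holds.

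Step 2 takes $O(N^3)$ arithmetic operations. The next theorem shows that this test is exact.

**Theorem 2.** *Under the assumptions of Section 2, the following statements are equivalent.*

*(i) The class of all tunings is admissible.*

*(ii) The class of almost critical tunings is admissible.*

*(iii) $D(I+\Gamma)$ is symmetric positive definite for some positive diagonal $D$.*

*In this case $\rho=O(1/R)$ as $R\to\infty$, uniformly over all tunings of level $R$. If $I+\Gamma$ violates condition (iii) of Theorem 1, there are almost critical tunings of arbitrarily high level for which (5) has an exponentially growing solution with $\psi=0$.*

*Proof.* Firstly, consider any tuning for which $\det(Z(s)+B)$ is Hurwitz. Put $q=M\dot z+Cz$ and
$$
H(s)=(Ms+C)(Z(s)+B)^{-1},\qquad \kappa_0=\|E\|+\int_0^\infty\|e^{At}AE\|\,dt.
$$
System (5) is the feedback connection of two exponentially stable systems,
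$$
q=H(s)(\Gamma F\varphi+\psi),\qquad \varphi=\big(E+(sI-A)^{-1}AE\big)q,
$$
whose states are $(z,\dot z)$ and $\varphi-Eq$. By the small-gain theorem,
$$
\rho\le2\kappa_0\|H\|_1\quad\text{whenever}\quad 2\kappa_0\|\Gamma F\|\,\|H\|_1\le1.\tag{13}
$$

*(iii) implies (i).* Replacing $B$ by $D^{1/2}BD^{-1/2}$ applies the same similarity to $H$. To bound $H$, we may therefore assume that $B=B^T\succeq\mu I$ with $\mu>0$.

Let $h$ be the impulse response of $H$. Since $H^T=(Z+B)^{-1}(Ms+C)$, the function $y(t)=h(t)^Ty_0$ solves
$$
M\ddot y+C\dot y+By=0,\qquad y(0)=y_0,\quad \dot y(0)=0.
$$
The definition of the level gives $RM\preceq C\preceq I/R$. Take the usual energy with a cross term,
$$
W=\dot y^TM\dot y+y^TBy,\qquad V=W+R\,y^TM\dot y+\tfrac R2\,y^TCy.
$$
The inequality $|R\,y^TM\dot y|\le\dot y^TM\dot y+\frac{R^2}4y^TMy$ yields
$$
\mu\|y\|^2\le V\le(2+1/\mu)W.
$$
Moreover,
$$
\dot V=-2\dot y^TC\dot y+R\,\dot y^TM\dot y-R\,y^TBy\le-RW,
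$$
and $V(0)\le(\|B\|+1)\|y_0\|^2$. It follows that
$$
\|h(t)\|\le\sqrt{\frac{\|B\|+1}{\mu}}\;\exp\Big(-\frac{Rt}{4+2/\mu}\Big).\tag{14}
$$
Thus $\|H\|_1=O(1/R)$ uniformly, and (13) gives (i) with the stated rate. Clearly (i) implies (ii).

*The instability assertion.* Scaling a tuning by $\sigma>0$ means replacing each $(\beta_{ig},\beta_{iz})$ by $(\sigma\beta_{ig},\sigma^2\beta_{iz})$. This multiplies the level by $\sigma$, preserves the damping ratios, and replaces $Z(s)$ by $Z(s/\sigma)$. For $\operatorname{Re}s>0$, the scaled system (5) has the eigenvalue $\sigma s$ whenever
$$
\det\big(Z(s)+B-\Gamma F(\sigma sI-A)^{-1}EZ(s)\big)=0.
$$
As $\sigma\to\infty$, this determinant converges to $\det(Z(s)+B)$, locally uniformly in the open right half-plane. If $B$ violates condition (iii) of Theorem 1, the limit has a zero there for some almost critical tuning. By Hurwitz's theorem, so does the displayed determinant for all large $\sigma$.

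*(ii) implies (iii).* By the preceding paragraph, $B$ is safe. It is also nonsingular, since a nonzero constant $z\in\ker B$ with $\varphi=\psi=0$ would solve (5) for every tuning. By Theorem 1, each irreducible block becomes symmetric positive definite after a positive row scaling. In particular, all $b_{kk}$ are positive.

It remains to exclude nonzero entries between different blocks. If there is one, renumber so that $b_{12}\ne0=b_{21}$. For small $\delta>0$, take
$$
Z_k(s)=b_{kk}(s^2+\delta s)\quad(k=1,2),\qquad Z_k(s)=\frac{s^2}{\delta^2}+\frac{2s}\delta\quad(k\ge3),
$$
and scale this tuning by $\sigma=\delta^{-2}$. The scaled tuning is almost critical and has level at least $1/(2\delta)$.

Write $Z=Z(\iota)$. Then $Z_k+b_{kk}=\iota\delta b_{kk}$ for $k=1,2$, and $|Z_k|\ge\delta^{-2}$ for $k\ge3$. Define
$$
\hat z_1=1,\qquad \hat z_2=-\frac{\iota\delta b_{11}}{b_{12}},\qquad \hat z_k=-\frac{b_{k1}+b_{k2}\hat z_2}{Z_k}\quad(k\ge3).
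$$
Since $b_{21}=0$, every entry of $(Z+B)\hat z$ is $O(\delta^2)$. The vector $Z\hat z$ is bounded, and its first two entries tend to $-b_{11}$ and $0$. The kernel of $E$ is spanned by $\mathbf 1_N$, so $\|EZ\hat z\|$ stays between two positive constants. Put
$$
\hat\varphi=(\iota\sigma I-A)^{-1}EZ\hat z,\qquad \hat\psi=(Z+B)\hat z-\Gamma F\hat\varphi .
$$
Then $\|\hat\varphi\|$ has exact order $\delta^2$, and $\|\hat\psi\|=O(\delta^2)$.

The signals $e^{\iota\sigma t}(\hat\varphi,\hat z,\hat\psi)$ solve the scaled system (5). If that system is stable, then $\|\hat\varphi\|\le\rho\|\hat\psi\|$. Hence $\rho$ stays bounded away from zero while the level tends to infinity, which contradicts (ii). ∎

Thus even an arbitrarily weak one-way coupling rules out unrestricted tuning. The next theorem gives an amount of damping that compensates for asymmetry.

**Theorem 3.** *Under the assumptions of Section 2, suppose that for some positive diagonal $D$,*
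$$
\tilde B=D^{1/2}BD^{-1/2}=S+Q,\qquad S=S^T\succeq\mu I,\quad \mu>0,\quad Q=-Q^T.
$$
*Fix any*
$$
\zeta>\frac{\|Q\|\,\|\tilde B\|}{2\mu^{3/2}}.\tag{15}
$$
*Then the class of tunings with all $\zeta_i\ge\zeta$ is admissible, and $\rho=O(1/R)$ uniformly on it.*

*Proof.* By (13), it suffices to prove that $\det(Z+B)$ is Hurwitz and that $\|H\|_1=O(1/R)$. For this we may take $B=\tilde B$.

For $\nu\ge0$, each $Z_k(\iota\nu)$ lies in the closed set
$$
\Omega=\{-\chi+\iota\vartheta:\ \chi\ge0,\ \vartheta\ge2\zeta\sqrt\chi\}.
$$
Suppose that $(\operatorname{diag}(\eta)+B)x=0$, where $\|x\|=1$ and $\eta_k=-\chi_k+\iota\vartheta_k\in\Omega$. Multiply by $x^H$ and take real and imaginary parts. Together with $\|\operatorname{diag}(\eta)x\|=\|Bx\|$, this gives
$$
\sum_k\chi_k|x_k|^2\ge\mu,\qquad \sum_k\sqrt{\chi_k}\,|x_k|^2\le\frac{\|Q\|}{2\zeta},\qquad \sum_k\chi_k^2|x_k|^2\le\|B\|^2.
$$
Hölder's inequality now yields $\mu\le(\|Q\|\|B\|/(2\zeta))^{2/3}$, contrary to (15). So $\operatorname{diag}(\eta)+B$ is invertible. The same argument applies to every principal submatrix.

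In particular, no tuning in the class has a zero on the imaginary axis. The class is connected, and it contains $M=I$, $C=cI$ for large $c$. That tuning gives a Hurwitz polynomial, because the eigenvalues of $B$ have positive real parts. Hence every tuning in the class does.

Since $-1\notin\Omega$, the set $\{1/(1+\eta):\eta\in\Omega\}\cup\{0\}$ is compact. The matrix $I+(B-I)G$ is invertible for every diagonal $G$ with entries in this set, where zero entries correspond to passing to a principal submatrix. Its inverse is therefore uniformly bounded. With $G=(I+Z)^{-1}$,
$$
H=H_0\,\big(I+(B-I)G\big)^{-1},\qquad H_0=(Ms+C)(Z+I)^{-1}.
$$
Estimate (14) with $B=I$ applies to $H_0$. Thus $\sup_\nu\|H(\iota\nu)\|=O(1/R)$.

A stable strictly proper scalar transfer function $T$ of degree $k$ satisfies $\|T\|_1\le2k\sup_\nu|T(\iota\nu)|$, by the Hankel singular value bound [15]. The entries of $H$ have degree at most $2N$, so $\|H\|_1=O(1/R)$. ∎

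**Remark 4.** The factor $1/2$ in (15) cannot be lowered. For $B=I+Q$, the threshold in (15) is $\frac12\|Q\|\sqrt{1+\|Q\|^2}$. Identical observers give, after scaling time, the factors $s^2+2\zeta s+1\pm\iota\|Q\|$. These are unstable for $\zeta<\frac12\|Q\|$, and the instability passes to (5) as in Theorem 2. The ratio of the two thresholds tends to one as $\|Q\|\to0$.

## 5. Numerical example

Consider three agents with
$$
B=\begin{bmatrix}1&2/5&4/25\\ 2/5&1&2/5\\ 0&2/5&1\end{bmatrix}.
$$
This matrix is strictly diagonally dominant, and its symmetric part is positive definite. It is also nonsingular and totally nonnegative, so $M^{-1}B$ has positive real eigenvalues for every positive diagonal $M$. Nevertheless, (7) fails. Take
$$
(m_1,c_1)=\Big(\frac{61}{65},\frac4{325}\Big),\qquad (m_2,c_2)=(1,2),\qquad (m_3,c_3)=\Big(\frac{117}{125},\frac4{125}\Big).
$$
The diagonal entries of $Z(\iota)+B$ are $\frac4{25}\cdot\frac{5+\iota}{13}$, $2\iota$ and $\frac4{25}\cdot\frac{2+\iota}5$. Hence
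$$
\det(Z(\iota)+B)=\Big(\frac4{25}\Big)^2\Big(\frac{-14+18\iota}{65}-\frac{51+18\iota}{65}+1\Big)=0.
$$
Three individually stable observers thus sustain an undamped oscillation. By the proof of Lemma 1(c), an arbitrarily small change of $(m_1,c_1)$ makes it grow. Every sufficiently large scaling of the changed tuning then destabilizes (5), for any fixed topology with a spanning tree.

Two of these observers are lightly damped, with $\zeta_1\approx0.006$ and $\zeta_3\approx0.017$. In Theorem 3, one may take $D=I$ and $\mu=0.47$, with $\|Q\|=0.08$ and $\|B\|<1.69$. The tunings with all $\zeta_i\ge0.21$ therefore form an admissible class. Alternatively, raising $b_{31}$ to $4/25$ strengthens the coupling but makes $B$ symmetric positive definite, and then the class of all tunings is admissible.

## 6. Conclusions

Independent tuning of extended state observers was studied for feasible formations with constant input couplings that act equally on all axes. All sufficiently fast observers give an arbitrarily small formation error exactly when $I+\Gamma$ is symmetric positive definite up to a positive row scaling. The proof rests on a complete description of the matrices that tolerate all positive diagonal masses and dampings. When the symmetric part is positive definite, an explicit lower bound on the damping ratios restores the guarantee. Couplings that are dynamic, time-varying or nonlinear, or that mix the axes, were not treated.
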